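# A Short Proof of the Lower Bounds for Distributed Parameter Estimation under Blackboard Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lower bound $\Omega(d^2/(n(2^k\wedge d)I_0))$ of Han, Özgür and Weissman for estimating a $d$-dimensional product model from $n\ge d^2/(2^k\wedge d)$ nodes, each writing $k$ bits on a blackboard. It needs only their original regularity assumptions, and not the bounded likelihood ratio added in their errata. The same argument gives the general inequality of the errata and its bounds for discrete distributions and Gaussian means. It also gives their sub-Gaussian bound for $n\ge d^2/(k\wedge d)$ under an $L^2$ remainder condition, which replaces a hypothesis that we show to be insufficient.

---

This note concerns the minimax lower bounds of [HÖW18] for blackboard protocols, whose proof was repaired in the errata [HÖW-E]. The repair rests on [HÖW-E, Equations 3 and 5], which together read

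$$
\mathbb E\|\widehat\theta(Y)-\theta_U\|_2^2\ge\frac{d\delta^2}{2}\Big(1-\sqrt{2\overline V}\Big),\qquad 
\overline V\triangleq\frac1d\sum_{i=1}^n\sum_{j=1}^d\mathbb E\left(\mathbb E\Big[\frac{dP_{U^{\oplus j}}}{dP_U}(X_i)-1\,\Big|\,U,Y\Big]\right)^2. \tag{1}
$$

Here $U$ is uniform on $\{\pm1\}^d$, $U^{\oplus j}$ is $U$ with coordinate $j$ flipped, $P_U$ is the law of a sample $X_i$ under $\theta_U=\theta_0+\delta U$, and $Y$ is the transcript. The derivation uses Pinsker's inequality and a comparison of KL with $\chi^2$ divergence. That comparison requires likelihood ratios of at least $1/2$, so the Gaussian model has to be truncated. Bounding $\overline V$ then takes a weighted count of transcripts and two geometric inequalities.

There are two other routes to such bounds. The first [BHÖ20, BÖ21] bounds the Fisher information of the transcript and invokes the van Trees inequality. It covers more sample sizes in the Gaussian model, but needs differentiability and score bounds throughout a cube of parameters. The second [ACST23] keeps the discrete prior and removes the bounded likelihood ratio by means of Jayram's theorem on Hellinger distance [Jay09].

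Our proof needs no divergence comparison, van Trees inequality or Jayram's theorem, and it has three steps.

1. The inequality $e^x\ge1+x$ bounds the total variation between two transcripts directly (Lemma 1).
2. One union bound replaces the weighted count and both geometric inequalities (Lemma 2).
3. Each edge of Assouad's hypercube is examined from its lower end only (Proposition 3). In a product model, this means that only likelihood ratios against the base point appear.

We begin with the setting. Node $i\in[n]$ holds $X_i$, where $X_1,\dots,X_n$ are i.i.d. from $P_\theta$ and $\theta\in\Theta\subset\mathbb R^d$. The bits already on the blackboard determine who writes next, and each node writes $k\ge1$ bits in total. Private and public randomness are allowed. Let

$$
R^\star\triangleq\inf_{\text{protocol}}\ \inf_{\widehat\theta}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta(Y)-\theta\|_2^2 .
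$$

The two theorems concern product models $P_\theta=\prod_{j=1}^dp_{\theta_j}$, translated so that the base point is $0$. Let $\mathbb E_0$ denote expectation at the base point, and let $s_0$ be the score of $(p_t)$ at $t=0$, with $\mathbb E_0s_0=0$ and $I_0=\mathbb E_0s_0^2\in(0,\infty)$. For $x=(x^{(1)},\dots,x^{(d)})$ and $\xi$ uniform on $\{\pm1\}^d$, put $S(x)\triangleq(s_0(x^{(j)}))_{j\in[d]}$ and

$$
f_\delta\triangleq\frac{dp_\delta}{dp_0}-1,\qquad 
K_\delta(x,x')\triangleq\mathbb E_\xi\Big(\frac{dP_{\delta\xi}}{dP_0}(x)-1\Big)\Big(\frac{dP_{\delta\xi}}{dP_0}(x')-1\Big).
$$

As in [HÖW18], it is part of each assumption that, for the stated $\delta$, these densities exist and $[-\delta,\delta]^d\subset\Theta$.

**Assumption A.** *There are $\delta_0,c_0>0$ such that, for $0<\delta<\delta_0/\sqrt{dI_0}$ and independent $X,X'\sim P_0$,*
$$\mathbb E\big[K_\delta(X,X')-\delta^2\langle S(X),S(X')\rangle\big]^2\le(c_0\delta^4I_0^2d)^2 .$$

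**Assumption B.** *There are $\sigma,\delta_0,c_0>0$ such that $\mathbb E_0e^{s_0^2/\sigma^2}\le2$, and $\mathbb E_0(f_\delta-\delta s_0)^2\le c_0\delta^4\sigma^4$ for $0<\delta<\delta_0/(\sigma\sqrt d)$.*

**Theorem 1 (General lower bound).** *Under Assumption A, if $n\ge d^2/(2^k\wedge d)$, then*
$$R^\star\ge C\cdot\frac{d^2}{n(2^k\wedge d)I_0},$$
*where $C>0$ depends only on $\delta_0,c_0$.*

**Theorem 2 (Sub-Gaussian lower bound).** *Under Assumption B, if $n\ge d^2/(k\wedge d)$, then*
$$R^\star\ge C\cdot\frac{d^2}{n(k\wedge d)\sigma^2},$$
*where $C>0$ depends only on $\delta_0,c_0$.*

Theorem 1 is the main theorem [HÖW18, Theorem 2]; Assumption A is Assumption 2 of that paper, required for a smaller range of $\delta$. Theorem 2 has the conclusion of [HÖW18, Theorem 4], without its lower bounds on $k$ or its condition $\sigma^2\le d$. However, its remainder condition is not the one in [HÖW18, Assumption 3]. The closing remark shows that this hypothesis has to be changed.

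For the proofs we may take the protocol and the estimator to be deterministic. Private coins can be appended to $X_i$ without changing any likelihood ratio. All other coins can be fixed, since we bound the Bayes risk under a prior that does not depend on them. A deterministic protocol has two properties.

* **Rectangles.** Each event $\{Y=y\}$ is a product $A_{1,y}\times\cdots\times A_{n,y}$. Here $A_{i,y}$ is the set of inputs on which node $i$, at each of its turns along $y$, writes the bit that $y$ prescribes.
* **Few outcomes.** $Y$ lies in a set $\mathcal Y_i$ of at most $2^k$ transcripts that depends only on $(X_l)_{l\ne i}$. To list $\mathcal Y_i$, run the protocol with the bits of node $i$ replaced by each string in $\{0,1\}^k$.

The first lemma uses only the first property, and the second lemma only the second. In both, $X,X_1,\dots,X_n$ are i.i.d. from $P$.

**Lemma 1.** *Let $P'\ll P$ and $s=dP'/dP-1$. Let $Q$ and $Q'$ be the laws of $Y$ when the samples come from $P$ and $P'$ respectively. Then*
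$$\|Q-Q'\|_{\rm TV}\le\frac{\sqrt v}2+v,\qquad v\triangleq\sum_{i=1}^n\mathbb E\big(\mathbb E[s(X_i)\mid Y]\big)^2 .$$

*Proof.* Given $Y$, the samples are independent with laws $P(\cdot\mid A_{i,Y})$. Hence
$$a_i\triangleq\mathbb E[s(X_i)\mid Y]=\frac{P'(A_{i,Y})}{P(A_{i,Y})}-1\ge-1,$$
and $\mathbb E[a_ia_l]=\mathbb E[s(X_i)s(X_l)]=0$ for $i\ne l$. So $T\triangleq\sum_ia_i$ has mean $0$ and variance $v$. Its negative part $T_-=\max\{-T,0\}$ therefore satisfies $\mathbb ET_-=\frac12\mathbb E|T|\le\sqrt v/2$.

By $e^x\ge1+x$, the number $z_i\triangleq(1+a_i)e^{-a_i}$ lies in $[0,1]$ and is at least $1-a_i^2$. Since $1-\prod z\le\sum(1-z)$ for numbers in $[0,1]$,
$$
1-\frac{Q'(Y)}{Q(Y)}=1-e^T\prod_iz_i\le1-e^{-T_-}\prod_iz_i\le T_-+\sum_ia_i^2 .
$$
The right side is non-negative, and $\|Q-Q'\|_{\rm TV}$ is the expected positive part of the left side. ∎

**Lemma 2.** *Let $g$ be an integrable $\mathbb R^m$-valued function, and let $\Psi:[0,\infty)\to[0,\infty)$ be convex and increasing. For each $i\in[n]$,*
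$$\Psi\Big(\mathbb E\big\|\mathbb E[g(X_i)\mid Y]\big\|_2^2\Big)\le2^k\sup_{\|w\|_2=1}\mathbb E\,\Psi\big(\langle w,g(X)\rangle^2\big).$$

*Proof.* Let $w_y$ be the unit vector in the direction of $\mathbb E[g(X_i)\mid Y=y]$, chosen arbitrarily if there is no such direction. Then $\|\mathbb E[g(X_i)\mid Y]\|_2=\mathbb E[\langle w_Y,g(X_i)\rangle\mid Y]$, so
$$
\begin{aligned}
\Psi\Big(\mathbb E\big\|\mathbb E[g(X_i)\mid Y]\big\|_2^2\Big)
&\overset{\rm(a)}\le\mathbb E\,\Psi\big(\langle w_Y,g(X_i)\rangle^2\big)\\
&\overset{\rm(b)}\le\mathbb E\sum_{y\in\mathcal Y_i}\Psi\big(\langle w_y,g(X_i)\rangle^2\big)
\overset{\rm(c)}\le2^k\sup_{\|w\|_2=1}\mathbb E\,\Psi\big(\langle w,g(X)\rangle^2\big).
\end{aligned}
$$
Step (a) is Jensen's inequality, (b) uses $Y\in\mathcal Y_i$, and (c) uses the independence of $\mathcal Y_i$ and $X_i$. ∎

We now apply the lemmas to a hypercube in an arbitrary model, not necessarily a product. Let $h_1,\dots,h_m$ be orthogonal vectors of length $\delta$, and suppose that $\theta_u\triangleq\theta_0+\sum_ju_jh_j\in\Theta$ for all $u\in\{0,1\}^m$. Write $P_u$, $Q_u$ and $\mathbb E_u$ for the sample law, transcript law and expectation under $\theta_u$. Let $u^{+j}$ be $u$ with coordinate $j$ set to $1$. Assume $P_{u^{+j}}\ll P_u$ for all $u,j$. With $U$ uniform on $\{0,1\}^m$, define

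$$
s_u\triangleq\Big(\frac{dP_{u^{+j}}}{dP_u}-1\Big)_{j\in[m]},\qquad 
V\triangleq\frac1m\sum_{i=1}^n\mathbb E\big\|\mathbb E[s_U(X_i)\mid U,Y]\big\|_2^2 .
$$

Coordinate $j$ of $s_u$ vanishes when $u_j=1$.

**Proposition 3.** *Every estimator satisfies*
$$\mathbb E\|\widehat\theta(Y)-\theta_U\|_2^2\ge\frac{m\delta^2}8\big(1-\sqrt V-2V\big). \tag{2}$$
*Moreover:*

*(i) If $\mathbb E_u\langle w,s_u(X)\rangle^2\le\lambda$ for all $u$ and all unit vectors $w$, then $V\le n\lambda(2^k\wedge m)/m$.*

*(ii) If $s_u=g_u+r_u$, where $\mathbb E_ue^{\langle w,g_u(X)\rangle^2/\lambda}\le2$ and $\mathbb E_u\|r_u(X)\|_2^2\le m\varepsilon$ for all $u$ and all unit vectors $w$, then $V\le3n\lambda(k\wedge m)/m+2n\varepsilon$.*

*In particular, $R^\star\ge m\delta^2/16$ whenever the bound in (i) or (ii) is at most $1/16$.*

*Proof.* Let $\widehat U_j$ be the indicator of $\langle\widehat\theta-\theta_0,h_j\rangle>\delta^2/2$. By orthogonality, each $j$ with $\widehat U_j\ne U_j$ contributes at least $\delta^2/4$ to the loss. Conditioning on $U_j$ gives
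$$
\mathbb P(\widehat U_j\ne U_j)=\frac12-\mathbb E\big[Q_{U^{+j}}(\widehat U_j=1)-Q_U(\widehat U_j=1)\big]\ge\frac12-\mathbb E\|Q_U-Q_{U^{+j}}\|_{\rm TV}.
$$
Apply Lemma 1 to each pair $(P_u,P_{u^{+j}})$. The resulting values of $v$ average to $V$ over $u$ and $j$, so concavity of the square root gives (2).

For (i), fix $u$ and $i$. The quantity $\mathbb E_u\|\mathbb E_u[s_u(X_i)\mid Y]\|_2^2$ is at most $2^k\lambda$ by Lemma 2 with $\Psi(t)=t$. It is also at most $\mathbb E_u\|s_u(X)\|_2^2\le m\lambda$.

For (ii), the same quantity with $g_u$ in place of $s_u$ is at most $\lambda(k+1)\ln2$, by Lemma 2 with $\Psi(t)=e^{t/\lambda}$. By Jensen's inequality it is also at most $\mathbb E_u\|g_u(X)\|_2^2\le m\lambda\ln 2$, and hence at most $\frac32\lambda(k\wedge m)$. With $r_u$ in place of $s_u$ it is at most $m\varepsilon$. Now use $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$. ∎

Inequality (2) implies (1), with the same constants and with no lower bound on the likelihood ratios. The cube in (1) has side $2\delta$, and the values of $V$ for its two opposite orientations sum to $\overline V$. Choose the orientation with $V\le\overline V/2$. Unless (1) is vacuous we have $V\le1/4$, and then $\sqrt V+2V\le2\sqrt V\le\sqrt{2\overline V}$.

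For both theorems take $m=d$ and $\theta_u=\delta u$, so that
$$s_u(x)=\big(f_\delta(x^{(j)})\,\mathbb 1(u_j=0)\big)_{j\in[d]}. \tag{3}$$
Under $P_u$, the coordinates with $u_j=0$ are independent copies of the centered variable $f_\delta(Z)$, where $Z\sim p_0$.

*Proof of Theorem 1.* By (3), condition (i) holds with $\lambda=\mathbb E_0f_\delta^2$, which we now bound. Let $\varphi=f_\delta\mathbb 1(f_\delta\le N)$, a bounded function. Multiply the bracket in Assumption A by $\varphi(X^{(1)})\varphi(X'^{(1)})$ and take expectations. The Cauchy–Schwarz inequality gives
$$
\tfrac12(\mathbb E_0\varphi f_\delta)^2+\tfrac12(\mathbb E_0\varphi f_{-\delta})^2-\delta^2(\mathbb E_0\varphi s_0)^2\le c_0\delta^4I_0^2d\cdot\mathbb E_0\varphi^2 .
$$
Here $\mathbb E_0\varphi f_\delta=\mathbb E_0\varphi^2$ and $(\mathbb E_0\varphi s_0)^2\le I_0\mathbb E_0\varphi^2$. Dropping the second term and letting $N\to\infty$ yields $\lambda\le2\delta^2I_0(1+c_0\delta^2I_0d)$. Choose
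$$\delta^2=\frac{cd}{n(2^k\wedge d)I_0},\qquad c=\min\Big\{\frac1{64},\frac1{c_0},\frac{\delta_0^2}2\Big\}.$$
The condition on $n$ gives $\delta^2I_0d\le c$, so Assumption A applies and $\lambda\le4\delta^2I_0$. The bound in (i) is then at most $4c\le1/16$, and $R^\star\ge d\delta^2/16$. ∎

*Proof of Theorem 2.* We use a standard fact [Ver18, Proposition 2.6.1]. With $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$, independent centered variables satisfy $\|\sum_jZ_j\|_{\psi_2}^2\le C_1\sum_j\|Z_j\|_{\psi_2}^2$ for an absolute constant $C_1$.

Define $g_u$ by replacing $f_\delta$ with $\delta s_0$ in (3). Then (ii) holds with $\lambda=C_1\delta^2\sigma^2$ and $\varepsilon=c_0\delta^4\sigma^4$. Choose $\delta^2=cd/(n(k\wedge d)\sigma^2)$ with $c<\delta_0^2$. The condition on $n$ gives $\delta^2\sigma^2d\le c$, so Assumption B applies. The bound in (ii) equals
$$3C_1c+\frac{2c_0c^2d^2}{n(k\wedge d)^2}\le 3C_1c+2c_0c^2. \tag{4}$$
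This is at most $1/16$ for small $c$, and again $R^\star\ge d\delta^2/16$. ∎

We turn to the two models treated in the errata.

**Corollary 4.** *There is a universal constant $C>0$ such that the following hold.*

*(a) For distributions on $[d]$, with $\Theta$ the probability simplex, $d\ge2$ and $n2^k\ge d^2$, we have $R^\star\ge C\big(\frac d{n2^k}\vee\frac1n\big)$.*

*(b) For $P_\theta=\mathcal N(\theta,\tau^2I_d)$, with $\Theta=\mathbb R^d$ and $nk^2\ge d^2$, we have $R^\star\ge C\tau^2\big(\frac{d^2}{nk}\vee\frac dn\big)$.*

*Proof.* (a) Let $m=\lfloor d/2\rfloor\wedge n$ and $\gamma^2=m^2/(16n(2^k\wedge m))\le1/16$. Take $\theta_0$ uniform on $[2m]$ and $h_j=\frac\gamma{2m}(e_{2j-1}-e_{2j})$, so that $\delta^2=\gamma^2/(2m^2)$. When $u_j=0$, coordinate $j$ of $s_u(x)$ is $\gamma(\mathbb 1(x=2j-1)-\mathbb 1(x=2j))$. These functions have disjoint supports, so (i) holds with $\lambda=\gamma^2/m$, and its bound equals $1/16$. Thus
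$$R^\star\ge\frac{\gamma^2}{32m}=\frac1{512}\Big(\frac m{n2^k}\vee\frac1n\Big).$$
If $m=\lfloor d/2\rfloor$, then $m\ge d/3$ and the claim follows. Otherwise $n<d$, which forces $2^k>d$, and the claimed bound is just $C/n$.

(b) Here $s_0(x)=x/\tau^2$, and we may take $\sigma=2/\tau$. For $\gamma=\delta/\tau\le1$,
$$\mathbb E_0(f_\delta-\delta s_0)^2=e^{\gamma^2}-1-\gamma^2\le\gamma^4\le\delta^4\sigma^4 .$$
So the remainder bound of Assumption B holds with $c_0=1$ for all $\delta\le\tau$. The hypothesis gives $n(k\wedge d)^2\ge d^2$. This ensures both (4) and, for $c\le1$, that the $\delta$ chosen in the proof of Theorem 2 is at most $\tau$. That proof therefore applies. ∎

Part (b) involves no truncation, and its range contains the range $nk\ge d^2$ of [HÖW-E]. Like the errata, this note does not treat the sparse Gaussian model of [HÖW18].

**Remark (on Assumption B).** The conclusion of [HÖW18, Theorem 4] cannot hold with a constant depending only on the constants in [HÖW18, Assumption 3], even when neighboring likelihood ratios are at least $1/2$. To see this, let $d$ be large, $M=d^{1/5}$ and $\Theta=[-\frac1{3M},\frac1{3M}]^d$. On the alphabet $\{\pm1,\pm2\}$ define
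$$p_t(\pm1)=\Big(1-\frac1d\Big)\frac{1\pm t}2,\qquad p_t(\pm2)=\frac{1\pm Mt\,\mathbb 1(|t|>1/d)}{2d}.$$
All ratios $p_t/p_{t'}$ are at least $1/2$. The family is smooth near $0$, with bounded score $s_0(x)=x\mathbb 1(|x|=1)$, so $I_0$ and $\sigma$ are of order one. Both inequalities of that Assumption 3 hold with absolute constants and no truncation:

* The variable $f_\delta=-f_{-\delta}$ is symmetric, with $a=\mathbb E_0f_\delta^2\le2\delta^2$ and $b=\mathbb E_0f_\delta^4\le2\delta^4$. For $\delta^2d\le1$ and every sign vector $\xi$,
$$\mathbb E_0\Big(\frac{dP_{\delta\xi}}{dP_0}-1\Big)^4=(1+6a+b)^d-4(1+3a)^d+6(1+a)^d-3=O(d^2\delta^4).$$
* With probability at least $1-d^{-5}$, a sample has $O(\log d)$ entries of modulus $2$. For two such samples and $\delta^4d\log d\le1$,
$$
\begin{aligned}
K_\delta(x,x')+1&=\prod_j\big(1+f_\delta(x^{(j)})f_\delta(x'^{(j)})\big)\le e^{\delta^2\langle S(x),S(x')\rangle+O(\delta^2M^2\log d)}\\
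&\le\big(1+O(\delta^2\sqrt{d\log d})\big)e^{\delta^2\langle S(x),S(x')\rangle}.
\end{aligned}
$$

For $n=d^2$ and $k=\lceil\log_2(2d+1)\rceil$, that theorem would give $R^\star=\Omega(1/\log d)$. Now let node $i$ send $Z_i=\pm e_j$ if its only entry of modulus $2$ is $X_i^{(j)}=\pm2$, and $Z_i=0$ otherwise. Put $\kappa=(1-1/d)^{d-1}\ge1/e$ and $\widehat\theta=\frac d{\kappa Mn}\sum_iZ_i$. Then $\mathbb E\widehat\theta_j=\theta_j\mathbb 1(|\theta_j|>1/d)$, and the total variance is at most $e^2/M^2$. Hence $R^\star\le1/d+e^2d^{-2/5}=o(1/\log d)$.

## Acknowledgement

The hypercube reduction is due to Assouad [Ass83], and the rectangle property is classical [KN97]. Working with conditional means of neighboring likelihood ratios comes from [ACL+20, HÖW-E, ACST23]. Up to constants, the conclusion of Lemma 1 is obtained in [ACST23] through [Jay09]; our contribution is its direct proof. The orthogonality in that proof parallels the additivity of Fisher information in [BHÖ20, BÖ21], and $(1+a)e^{-a}$ is Weierstrass's elementary factor. Lemma 2 is the usual Jensen proof of a maximal inequality, applied after fixing the other samples. Projection onto the direction of the conditional mean appears in [BÖ21], among other places, and $|\mathcal Y_i|\le2^k$ is the fact behind [HÖW18, Lemma 10]. Measuring information under only one of two hypotheses is a feature of [BGM+16].
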